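\documentclass[letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ss}{\mathcal S}
\newcommand{\K}{\mathcal K}
\newcommand{\V}{\mathcal V}
\newcommand{\rmd}{{\rm d}}
\newcommand{\isdef}{\triangleq}
\newcommand{\Oi}{O(k^{-\infty})}
\DeclareMathOperator{\sat}{sat}

\title{Model-Free Constraint-Lifting Control with Finite-Time Convergence and Locally Near-Minimum Settling Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies set-point regulation of the system $\dot x_1=g_1(x_1)x_2$, $\dot x_2=f_2(x)+g_2(x)u$ in arbitrary dimension, under a position constraint and a symmetric convex velocity constraint, when all three functions are unknown.
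The state is measured exactly and the input is unconstrained.
It is assumed that $g_1$ is smooth and bracket generating, that $f_2$ and $g_2$ are locally Lipschitz, that $g_2$ has full row rank, and that $f_2$ vanishes at the set point.
One controller is constructed that keeps every such plant in the safe set and brings it to the set point in finite time, from every safe initial state, with a continuous input.
As the initial error tends to zero, the settling time exceeds the minimum time of the known plant by less than every power of that error.
When the position is scalar, tuning makes the excess arbitrarily small on any compact set of initial states.
Already in the plane, no deterministic controller can improve on the first bound or achieve the second.
The controller works in stages that accumulate at the settling time, and it solves one optimal control problem for an identified model in each stage.
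\end{abstract}

\noindent\textbf{Keywords:} Adaptive control, state constraints, nonholonomic systems, time-optimal control.

\section{Introduction}

A controller respects state constraints when it keeps the closed-loop trajectory in a given safe set \cite{Blanchini}.
If velocities are among the constrained states, the safe set also limits how quickly a set point can be reached.
Two questions then arise for an uncertain plant: whether the set point can be reached safely, and how much time is lost because the model is unknown.

Control barrier functions \cite{Ames}, barrier Lyapunov functions \cite{Tee}, and state transformations \cite{Zhao} address the first question.
The starting point of this paper is the adaptive constraint-lifting design of Portella Delgado and Goel \cite{PG}.
It treats a scalar position and a scalar velocity, with known nonlinearities, two unknown coefficients, and an input coefficient of known sign.
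Its main theorem asserts invariance of a box and asymptotic convergence, and gives no rate.

Funnel control dispenses with the model.
It allows an unknown control direction and asymptotic tracking \cite{BIR}, and it has recently led to model-free barrier functions for higher-order systems with a sign-definite input matrix \cite{Lanza}.
These designs use as many inputs as regulated outputs, which excludes regulating the full configuration of a nonholonomic system.

For known nonholonomic systems, iterated steering of an approximate model is well established \cite{LS,CJL}, with local steering laws that are optimal up to a constant factor.
Oscillating controls give hyperexponential stabilization \cite{GHZ}.
Under uncertainty, finite-time stabilization is available for chained forms with unknown parameters \cite{Wang}, and extremum seeking applies to unknown driftless systems \cite{Suttner}.
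Closest in method is \cite{Ornik}, where short test inputs reveal the instantaneous dynamics and the most favorable direction is then followed.
To our knowledge, no earlier controller recovers the minimum time of an unknown bracket-generating plant, even to leading order.

The present design estimates the Chen--Fliess series \cite{Fliess} of the lifted kinematics from test motions of negligible duration.
It clips the coefficients, so that no truncation order has to be matched to the plant, and solves a minimum-time problem for the resulting model.
A funnel law realizes the planned velocity.
That law finds the control direction by a dense search, an idea that goes back to Nussbaum \cite{Nussbaum} and M{\aa}rtensson \cite{Martensson}.

Three results are proved, for exact state measurement, unconstrained inputs, and the plants and safe sets of Section~\ref{sec:problem}.
First, safe regulation is achieved in finite time and in any dimension, without knowledge of the nonlinearities, the control direction, or the number of Lie brackets needed for controllability.
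Second, the time lost is smaller than every power of the initial error, so that for starts from rest the ratio to the minimum time tends to one.
For the plants of \cite{PG} that have the regularity assumed here, tuning makes the loss arbitrarily small from any safe initial state.
Third, an adversary argument, of the kind used for path planning without a map \cite{PY}, shows that neither statement about the loss can be strengthened for planar positions.

Section~\ref{sec:problem} states the problem.
Section~\ref{sec:framework} contains the lifting, the controller, and the theorems.
Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusions} summarizes the results and their limits.

\section{Problem Formulation}
\label{sec:problem}

The plant is
\begin{align}
\dot x_1&=g_1(x_1)x_2, \label{eq:x1}\\
\dot x_2&=f_2(x)+g_2(x)u, \label{eq:x2}
\end{align}
where $x=(x_1,x_2)\in\R^n\times\R^m$ is measured, $u\in\R^p$, and $g_1$, $f_2$, $g_2$ are unknown.
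The safe set is $\Ss=\Ss_1\times\Ss_2$.
The set $\Ss_1$ is open, and a smooth diffeomorphism $\phi\colon\Ss_1\to\R^n$ is given.
For a box, $\phi$ can be built from $\tanh^{-1}$ in each coordinate.
The set $\Ss_2$ is open, bounded, convex, and symmetric about $0$.
Given $x_{1\rmd}\in\Ss_1$, let $x_\rmd\isdef(x_{1\rmd},0)$.
We seek one controller under which
$i)$ the state remains in $\Ss$,
$ii)$ the state settles at $x_\rmd$ and the input at $0$, and
$iii)$ the settling time is nearly minimal.

\begin{assumption}\label{as:g1}
The function $g_1$ is $C^\infty$. Its columns and their iterated Lie brackets span $\R^n$ at every point of $\Ss_1$.
\end{assumption}

\begin{assumption}\label{as:g2}
On $\Ss$, the functions $f_2$ and $g_2$ are locally Lipschitz and $g_2$ has rank $m$.
\end{assumption}

\begin{assumption}\label{as:f2}
$f_2(x_\rmd)=0$.
\end{assumption}

The benchmark for $iii)$ is the \emph{minimum time} $T^*$.
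It is the infimum of all $\tau$ for which a measurable $x_2\colon[0,\tau]\to\overline{\Ss}_2$ steers \eqref{eq:x1} from $x_1(0)$ to $x_{1\rmd}$ within $\Ss_1$.
No safe input reaches $x_\rmd$ before $T^*$, even if it is designed with full knowledge of the plant.

\begin{remark}
The system of \cite{PG} has $n=m=p=1$, a nonvanishing $g_1$, a drift $f_2\Theta_1$ that vanishes exactly when $x_2=0$, and a nonvanishing input gain $g_2\Theta_2$.
It satisfies Assumptions~\ref{as:g1}--\ref{as:f2} whenever its functions have the regularity above, which \cite{PG} leaves unspecified.
\end{remark}

\begin{remark}
Assumption~\ref{as:f2} is necessary for $ii)$.
For real-analytic $g_1$, the rank condition in Assumption~\ref{as:g1} is necessary as well.
If every position can be steered to $x_{1\rmd}$, then $\Ss_1$ is a single orbit, and by Nagano's theorem \cite{Nagano} the brackets of analytic vector fields span the tangent spaces of their orbits.
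\end{remark}

Besides the DC motor of \cite{PG}, the class contains nonholonomic mechanical systems.
An example is a differential-drive robot with pose $x_1\in\R^3$ and wheel speeds $x_2\in\R^2$, whose geometry, inertia, and motor wiring are unknown.

\section{Constraint Lifting Framework}
\label{sec:framework}

This section lifts the constraints, defines the controller, and analyzes the closed loop.
The position is lifted as in \cite{PG}.
With $z\isdef\phi(x_1)-\phi(x_{1\rmd})$, equation \eqref{eq:x1} becomes $\dot z=G(z)x_2$, where $G=D\phi\,g_1$ is smooth and bracket generating on $\R^n$.
Let $\ell(y,y')$ be the infimum of the times in which this system can be steered from $y$ to $y'$ with $x_2\in\overline{\Ss}_2$.
The function $\ell$ is symmetric and satisfies the triangle inequality, and $T^*=\ell(z_0,0)$, where $z_0\isdef z(0)$.

Fix a smooth $\beta\colon\R\to[0,1]$ that equals $1$ on $(-\infty,1]$, is positive on $(1,2)$, and vanishes on $[2,\infty)$.
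Define
\[
b(z)\isdef\beta(|z|-|z_0|),\quad R\isdef|z_0|+2,\quad Y\isdef bG.
\]
Thus $b(z)>0$ exactly when $|z|<R$.
The columns $Y_1,\dots,Y_m$ of $Y$ have compact support, and their flows are written $e^{\sigma Y_i}$.

The velocity is normalized about a reference $v(t)\in\R^m$, using a width $\rho(t)>0$.
Define $w$ by
\begin{equation}
x_2=b(z)(v+\rho w). \label{eq:w}
\end{equation}
As long as $b>0$,
\begin{align}
\dot z&=Y(z)(v+\rho w), \label{eq:z}\\
\tfrac{\rmd}{\rmd t}\ln b&=Db(z)\,G(z)(v+\rho w), \label{eq:lnb}\\
b\rho\,\dot w&=g_2(x)u+q, \label{eq:wdot}
\end{align}
where
\begin{equation}
q\isdef f_2(x)-\dot b\,(v+\rho w)-b\,(\dot v+\dot\rho w). \label{eq:q}
\end{equation}

The controller will use a stage index $k$ and a tuning integer $\bar k\ge3$.
For the analysis, fix a plant that satisfies Assumptions~\ref{as:g1}--\ref{as:f2} and a compact set $\K\subset\Ss$ of initial states.
Positive constants $C$, $c$, and $C_N$ may change from line to line.
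They do not depend on $x(0)\in\K$, on $k$, or on $\bar k$, and neither does the meaning of ``large $k$''.
A quantity is $\Oi$ if it is bounded by $C_Nk^{-N}$ for every $N$.
Note that every derivative of $Y$ is bounded uniformly over $\K$.

The first proposition is the commutator construction behind the Chow--Rashevskii theorem \cite{Jean}, in the form needed later.

\begin{proposition}\label{prop:steer}
For each $\nu>0$ there are $r$, $C$, and $c$ with the following property.
If $|y|\le R-\nu$, then there are indices $i_1,\dots,i_M$, with $M\le C$, and continuous real functions $\sigma_1,\dots,\sigma_M$ on $\{h\in\R^n:|h|\le c\}$ such that $|\sigma_l(h)|\le C|h|^{1/r}$ and
\[
\Psi(h)\isdef e^{\sigma_M(h)Y_{i_M}}\circ\dots\circ e^{\sigma_1(h)Y_{i_1}}(y)
\]
satisfies $|\Psi(h)-y-h|\le|h|/2$.
Moreover,
\begin{equation}
\ell(y,y')\le C|y-y'|^{1/r}\quad\text{if }|y-y'|\le c/2. \label{eq:holder}
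\end{equation}
\end{proposition}
\begin{proof}
The functions $\sigma_l$ are constructed in Appendix~\ref{ap:comm}.
The continuous map $h\mapsto h+y'-\Psi(h)$ sends the ball $|h|\le2|y-y'|$ into itself.
By Brouwer's theorem, $\Psi(h)=y'$ for some $h$ in this ball.
Following the $M$ flows at a fixed small speed gives \eqref{eq:holder}, since $0\le b\le1$.
\end{proof}

\subsection{Controller Synthesis}
\label{sec:synthesis}

If $x(0)=x_\rmd$, set $u\equiv0$ and $T=0$.
Otherwise, define
\begin{gather*}
\epsilon\isdef|z_0|+|x_2(0)|,\qquad
k_0\isdef\max\{\bar k,\lfloor1/(2\epsilon)\rfloor\},\\
a\isdef\tfrac13\min\{1,\operatorname{dist}(x_2(0),\partial\Ss_2)\},\\
\lambda_k\isdef\lceil\ln k\rceil,\qquad s_k\isdef k^{-\lambda_k},\qquad \rho_k\isdef a\,s_k^{\lambda_k}.
\end{gather*}
Then $s_k=\Oi$, $a\ge c$, and
\begin{equation}
1/k_0\le\min\{1/\bar k,\,4\epsilon\}. \label{eq:k0}
\end{equation}
By symmetry and convexity, $\Ss_2$ contains the closed ball of radius $2a$ about each point of the segment from $0$ to $x_2(0)$.

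\subsubsection{Velocity loop}
For $1\le i\le p$ and multi-indices $\alpha\in\mathbb N_0^m$, let the numbers $\omega_{i\alpha}$ be the reciprocals of the square roots of distinct primes.
They are bounded and linearly independent over $\mathbb Q$.
Define the smooth map $\Pi\colon\R\times\R^m\to\R^p$ by
\[
\Pi_i(\kappa,w)\isdef\sum_\alpha\cos(\omega_{i\alpha}\kappa)\frac{w^\alpha}{\alpha!}.
\]
The control law is
\begin{equation}
u=-\mu\,\kappa\,\Pi(\kappa,w),\qquad\kappa\isdef\frac1{1-|w|^2}, \label{eq:u}
\end{equation}
where the continuous signals $v$, $\rho$, and $\mu$ are specified next.

\subsubsection{Braking and commands}
Let $t_{k_0}\isdef s_{k_0}$.
On $[0,t_{k_0}]$, set $v=(1-t/t_{k_0})x_2(0)$, $\rho=\rho_{k_0}$, and $\mu=1/\lambda_{k_0}$.
In particular, $w(0)=0$.

Stages $k=k_0,k_0+1,\dots$ follow.
Stage $k$ occupies $[t_k,t_{k+1}]$ and starts at $y_k\isdef z(t_k)$.
It is \emph{slow} if $|y_j|\le1/j$ for some $j$ with $k_0\le j<k$, and \emph{fast} otherwise.
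Set $A_k\isdef1/\lambda_k$ in a slow stage and $A_k\isdef(1+\operatorname{diam}\Ss_2)/s_k$ in a fast stage.

Let $\V_k$ be the set of $A_k$-Lipschitz functions
\[
v\colon[0,\tau]\to(1-s_k)\overline{\Ss}_2,\qquad v(0)=v(\tau)=0,
\]
with duration $\tau\in[0,1]$.
Such functions are called \emph{commands}.
The \emph{reverse} of $v$ is $t\mapsto-v(\tau-t)$.
In the \emph{ideal system} $\dot{\bar z}=Y(\bar z)v$, the reverse undoes $v$ exactly.

For $|\sigma|\le1$, the \emph{pulse} $(i,\sigma)$ is the reference along the $i$th coordinate axis whose graph is a triangle with slopes $\pm a^2/\lambda_k$ and signed area $\sigma$.
It lasts $2\sqrt{\lambda_k|\sigma|}/a$ and acts on the ideal system as $e^{\sigma Y_i}$.
Its height is at most $a$, so it meets the range and slope conditions of $\V_k$.

During the first pulse of stage $k$, the pair $(\rho,\mu)$ moves linearly from $(\rho_k,1/\lambda_k)$ to $(\rho_{k+1},1/\lambda_{k+1})$.
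It is then constant until $t_{k+1}$.

\subsubsection{Identification}
Stage $k$ begins with one test for each word $I=(i_1,\dots,i_j)$ over $\{1,\dots,m\}$ of length $1\le|I|=j\le\lambda_k$.
The test applies the pulses $(i_1,s_k),\dots,(i_j,s_k)$, records the value $z_I$ of $z$, and applies the reverse of the whole sequence.
Put $z_\emptyset\isdef y_k$.
For $P\subseteq\{1,\dots,j\}$, let $I_P$ be the subword of $I$ with positions in $P$.
Let $\sat_L$ be the projection onto the closed ball of radius $L$ about $0$.
The estimates and the model are
\begin{align}
\hat\theta_I&\isdef\sat_k\Big(s_k^{-j}\sum_P(-1)^{j-|P|}z_{I_P}\Big), \label{eq:est}\\
\hat E_k(v)&\isdef y_k+\sum_{1\le|I|\le\lambda_k}\hat\theta_I\,\Sigma_I(v), \label{eq:model}
\end{align}
where
\[
\Sigma_I(v)\isdef\int_{0<\xi_1<\dots<\xi_j<\tau}v_{i_1}(\xi_1)\cdots v_{i_j}(\xi_j)\,\rmd\xi .
\]
The tests use at most $2\lambda_k^2m^{\lambda_k}$ pulses, a number bounded by a polynomial in $k$.
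Their total duration is therefore $\Oi$.

\subsubsection{Steering}
Define the step and the intermediate target
\[
d_k\isdef-\sat_{1/k}(y_k),\qquad y_{k\rmd}\isdef y_k+d_k.
\]
Let $v_k$ be a command of least duration $\tau_k$ in
\begin{equation}
\{v\in\V_k:\hat E_k(v)=y_{k\rmd}\}, \label{eq:plan}
\end{equation}
with ties broken by a fixed rule.
If this set is nonempty, a minimizer exists by the Arzel\`a--Ascoli theorem.
If it is empty, let $v_k$ be the command of duration $\tau_k=0$.
Apply $v_k$.
If then $|z|>|y_k|$, apply the reverse of $v_k$.
This ends the stage, and $t_{k+1}-t_k\le C$.

Finally, let $T\isdef\lim_{k\to\infty}t_k$, and set $u=0$ for $t\ge T$.

\subsection{Stability Analysis}

Propositions~\ref{prop:funnel}--\ref{prop:shadow} show that the closed loop is safe however poor the model is.
Propositions~\ref{prop:model} and~\ref{prop:stage} show that stages with large $k$ are accurate and that fast ones are nearly optimal.

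\begin{proposition}\label{prop:funnel}
Suppose that the closed-loop solution exists on a bounded interval $[0,t_*)$, $t_*\le T$, with $b>0$ and $|w|<1$, and that $|q|\le Q\mu$ almost everywhere for some $Q$.
Suppose also that $(x_1,bv,b\rho)\to(x_1^*,v^*,\rho^*)$ as $t\uparrow t_*$, where $(x_1^*,v^*+\rho^*w)\in\Ss$ for all $|w|\le1$.
Then $\sup_{t<t_*}|w(t)|<1$.
\end{proposition}
\begin{proof}
Let $\Gamma(w)\isdef g_2(x_1^*,v^*+\rho^*w)$.
By Assumption~\ref{as:g2}, $w^\top\Gamma(w)\Gamma(w)^\top w>0$ on the shell $1/2\le|w|\le1$.
Approximating $\Gamma(w)^\top w$ uniformly gives a polynomial map $\Pi^*$ and a number $c^*>0$ with $w^\top\Gamma(w)\Pi^*(w)\ge2c^*$ on the shell.
After scaling both, $\Pi^*_i=\sum_\alpha\pi_{i\alpha}w^\alpha/\alpha!$ with all $|\pi_{i\alpha}|\le1$.

By Kronecker's theorem, every forward orbit of a linear flow on a torus with rationally independent frequencies is dense.
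Applying it to more and more of the $\omega_{i\alpha}$ gives $\kappa_l\to\infty$ such that $\cos(\omega_{i\alpha}\kappa_l)\to\pi_{i\alpha}$ for every $(i,\alpha)$.
Since $\sum_\alpha1/\alpha!<\infty$, it follows that $\Pi(\kappa_l,\cdot)\to\Pi^*$ uniformly on the unit ball.

By \eqref{eq:w}, $g_2(x(t))-\Gamma(w(t))\to0$.
Hence there is $t'<t_*$ such that, for all large $l$, the conditions $t\ge t'$ and $\kappa(t)=\kappa_l$ imply
\begin{equation}
w^\top g_2u+Q\mu\le\mu(Q-c^*\kappa_l)<0. \label{eq:barrier}
\end{equation}
Take such an $l$ with $\kappa_l>\max_{[0,t']}\kappa$, and suppose that $\kappa$ first reaches $\kappa_l$ at a time $t''$.
The left side of \eqref{eq:barrier} is continuous in time and, by \eqref{eq:wdot}, bounds $b\rho\,w^\top\dot w$ from above.
Thus $|w|$ is strictly decreasing near $t''$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:exist}
The closed loop has a unique solution on $[0,T)$.
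On this interval, $|z|<R$, $|w|<1$, $x\in\Ss$, and $u$ is continuous.
\end{proposition}
\begin{proof}
We use induction over the segments on which $v$ is the braking profile, a pulse, a planned command, or its reverse.
On each segment, $v$, $\rho$, and $\mu$ are Lipschitz functions of time that are fixed at its start.
The closed loop is thus a differential equation that is locally Lipschitz on the open set where $b>0$ and $|w|<1$.

On that set, $x_2$ lies in a compact subset of $\Ss_2$.
During braking this follows from $\rho\le a$.
In stage $k$ it follows from $\rho\le as_k$, which gives $v+\rho w\in(1-s_k/2)\overline{\Ss}_2$.

Suppose that the solution is defined on $[0,t_*)$, with $t_*$ in the segment.
By \eqref{eq:z} and \eqref{eq:lnb}, $z$ and $\ln b$ are Lipschitz, so $z$ tends to a point where $b>0$.
By \eqref{eq:q}, $q/\mu$ is bounded.
Proposition~\ref{prop:funnel} now confines the solution to a compact subset of the open set.
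The solution therefore extends over the whole segment.
\end{proof}

\begin{proposition}\label{prop:shadow}
Let $\bar z$ solve the ideal system with $\bar z(t_k)=y_k$ and with the reference applied in stage $k$.
Then
\begin{equation}
|z(t)-\bar z(t)|\le C\,b(y_k)\rho_k,\qquad t\in[t_k,t_{k+1}]. \label{eq:shadow}
\end{equation}
Moreover, $|y_k|\le R-c$ for all $k\ge k_0$.
\end{proposition}
\begin{proof}
The duration of the stage and the reference are bounded.
Hence \eqref{eq:lnb} gives
\begin{equation}
c\,b(y_k)\le b(z(t))\le C\,b(y_k) \label{eq:bratio}
\end{equation}
throughout the stage.
In the same way, $b(y_{k_0})\ge c$, because $b(z_0)=1$.
By \eqref{eq:z},
\[
|\dot z-\dot{\bar z}|\le C|z-\bar z|+C\,b(y_k)\rho_k,
\]
and Gronwall's inequality yields \eqref{eq:shadow}.

If $v_k$ is not reversed, then $|y_{k+1}|\le|y_k|$.
If it is reversed, then $\bar z(t_{k+1})=y_k$.
Since $b(y_k)\le C(R-|y_k|)$, in both cases
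\begin{equation}
R-|y_{k+1}|\ge(1-C\rho_k)(R-|y_k|). \label{eq:margin}
\end{equation}
Only a bounded number of initial stages have $C\rho_k>1/2$.
Up to the end of these stages, \eqref{eq:bratio} bounds $b$, and hence $R-|z|$, from below.
Afterward, \eqref{eq:margin} and $\sum_k\rho_k\le C$ give the claim.
\end{proof}

For $v\in\V_k$, let $E_k(v)$ be the end point of the ideal system started at $y_k$.

\begin{proposition}\label{prop:model}
For every $N\ge1$ and every $v\in\V_k$ of duration $\tau$,
\begin{equation}
|\hat E_k(v)-E_k(v)|\le C_N\big(s_k+k\,\tau^{N+1}\big). \label{eq:modelerr}
\end{equation}
\end{proposition}
\begin{proof}
Let $L\isdef\int_0^\tau\sum_i|v_i|\le C\tau$.
Then $\sum_{|I|=j}|\Sigma_I(v)|\le L^j/j!$.
In particular, the left side of \eqref{eq:modelerr} is at most $Ck$, so $k$ may be assumed large in terms of $N$.

Regard each $Y_i$ as a derivation, and define
\[
\theta_I\isdef(Y_{i_1}\cdots Y_{i_j}\mathrm{id})(y_k).
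\]
For every smooth $F$, the ideal trajectory satisfies
\[
F(\bar z(t))=F(y_k)+\sum_i\int_0^tv_i\,(Y_iF)(\bar z).
\]
Using this identity $N+1$ times, beginning with $F=\mathrm{id}$, gives the Chen--Fliess expansion
\begin{equation}
\Big|E_k(v)-y_k-\sum_{1\le|I|\le N}\theta_I\Sigma_I(v)\Big|\le C_NL^{N+1}. \label{eq:CF}
\end{equation}

For $|I|=j\le N$, let
\[
F_I(\sigma)\isdef e^{\sigma_jY_{i_j}}\circ\dots\circ e^{\sigma_1Y_{i_1}}(y_k),
\]
so that $\partial_1\cdots\partial_jF_I(0)=\theta_I$.
With $1_P$ the indicator vector of $P$,
\[
\sum_P(-1)^{j-|P|}F_I(s_k1_P)=\int_{[0,s_k]^j}\partial_1\cdots\partial_jF_I .
\]
The ideal system returns to $y_k$ after each test, so \eqref{eq:shadow} gives $|z_{I_P}-F_I(s_k1_P)|\le C\rho_k$.
The argument of $\sat_k$ in \eqref{eq:est} thus differs from $\theta_I$ by at most $C_N(s_k+\rho_ks_k^{-N})$.
Once $\lambda_k>N$ and $k\ge|\theta_I|$, it follows that $|\hat\theta_I-\theta_I|\le C_Ns_k$.

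The longer words in \eqref{eq:model} may be estimated badly.
Because of the clipping, however, they contribute at most
\[
k\sum_{j>N}L^j/j!\le C_N\,k\,\tau^{N+1}.
\]
Together with \eqref{eq:CF}, this proves \eqref{eq:modelerr}.
\end{proof}

From now on, $r$ is given by Proposition~\ref{prop:steer} for a constant $\nu\le1$ such that $|y_k|\le R-\nu$ for all $k$.

\begin{proposition}\label{prop:stage}
Every stage satisfies
\begin{align}
\tau_k&\le C\sqrt{\lambda_k}\,|d_k|^{1/(2r)}+\Oi, \label{eq:tau}\\
|y_{k+1}-y_{k\rmd}|&=\Oi, \label{eq:hit}\\
t_{k+1}-t_k&=\tau_k+\Oi. \label{eq:dur}
\end{align}
If the stage is fast and $|y_k|\le|z_0|+1/2$, then also
\begin{equation}
\tau_k\le\ell(y_k,y_{k\rmd})+\Oi. \label{eq:fast}
\end{equation}
\end{proposition}
\begin{proof}
All left sides are bounded, so $k$ may be assumed large.
Call a command in $\V_k$ \emph{short} if it lasts at most $k^{-1/(3r)}$.
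Let $\delta_k$ be the supremum of $|\hat E_k-E_k|$ over short commands.
By Proposition~\ref{prop:model}, $\delta_k=\Oi$.

Consider a trial command $v^0$ of duration $\tau^0$, and put $y\isdef E_k(v^0)$ and $\eta\isdef|y-y_{k\rmd}|$.
Two choices are used.

(a) In any stage, take $\tau^0=0$. Then $y=y_k$ and $\eta=|d_k|$.

(b) Under the hypotheses of \eqref{eq:fast}, take a control with values in $\overline{\Ss}_2$ that steers $\dot z=G(z)x_2$ from $y_k$ to $y_{k\rmd}$ in time at most $\ell(y_k,y_{k\rmd})+s_k$.
By \eqref{eq:holder}, this time is at most $Ck^{-1/r}$.
The trajectory therefore stays in $|z|\le|z_0|+1$, where $G=Y$.
Appendix~\ref{ap:smooth} turns the control into $v^0\in\V_k$ with
\[
\tau^0\le\ell(y_k,y_{k\rmd})+2s_k,\qquad\eta\le Cs_k.
\]

In both cases, $|y|\le R-\nu$, $\eta\le1/k$, and $\tau^0\le Ck^{-1/r}$.
Apply Proposition~\ref{prop:steer} at $y$.
For $|h|\le2(\eta+\delta_k)$, let $v^h$ be $v^0$ followed by the pulses $(i_l,\sigma_l(h))$.
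Its duration is at most
\begin{equation}
\tau^0+C\sqrt{\lambda_k}\,(\eta+\delta_k)^{1/(2r)}, \label{eq:cand}
\end{equation}
so $v^h$ is short.
Extended by zero, it depends continuously on $h$ in the uniform norm, and $E_k(v^h)=\Psi(h)$.
Hence the map $h\mapsto h+y_{k\rmd}-\hat E_k(v^h)$ is continuous, and its values have norm at most
\[
\eta+|h|/2+\delta_k\le2(\eta+\delta_k).
\]
By Brouwer's theorem it has a fixed point, at which $\hat E_k(v^h)=y_{k\rmd}$.
Thus the set \eqref{eq:plan} is nonempty and $\tau_k$ is at most \eqref{eq:cand}.
Choice (a) gives \eqref{eq:tau} and shows that $v_k$ is short.
Choice (b) gives \eqref{eq:fast}.

Let $y^+$ be the value of $z$ at the end of $v_k$.
By \eqref{eq:shadow}, $|y^+-y_{k\rmd}|\le\delta_k+C\rho_k$.
If $v_k$ is not reversed, then \eqref{eq:hit} and \eqref{eq:dur} follow.
If it is reversed, then
\[
|y_k|<|y^+|\le|y_k|-|d_k|+\delta_k+C\rho_k,
\]
so $|d_k|=\Oi$.
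By \eqref{eq:tau}, the reversal then lasts $\Oi$.
Furthermore, $|y_{k+1}-y_{k\rmd}|\le|d_k|+C\rho_k=\Oi$.
\end{proof}

\begin{theorem}\label{th:main}
Let the plant \eqref{eq:x1}, \eqref{eq:x2} satisfy Assumptions~\ref{as:g1}--\ref{as:f2}, with $\Ss$ as in Section~\ref{sec:problem}.
Apply the controller of Section~\ref{sec:synthesis} with any $\bar k\ge3$.
Then the following statements hold.
\begin{enumerate}
\item[$i)$] For every $x(0)\in\Ss$, the solution is unique and remains in a compact subset of $\Ss$ for all $t\ge0$. The input is continuous and bounded.
\item[$ii)$] The time $T$ is finite, and $x(t)=x_\rmd$ and $u(t)=0$ for all $t\ge T$.
\item[$iii)$] For every compact $\K\subset\Ss$ and every $N$, there is $B$, which may depend on the plant and on $\bar k$, such that for all $x(0)\in\K$,
\begin{equation}
T^*\le T\le T^*+B\,|x(0)-x_\rmd|^N. \label{eq:local}
\end{equation}
\item[$iv)$] If $n=1$, then $B$ can be chosen independent of $\bar k$ and such that for all $x(0)\in\K$,
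\begin{equation}
T\le T^*+B\min\{1/\bar k,\,|x(0)-x_\rmd|\}^N. \label{eq:global}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Convergence.}
Choose a sequence $e_k=\Oi$, independent of $x(0)$ and $\bar k$, such that $|y_{k+1}-y_{k\rmd}|\le e_k$ and $|y_{k_0}-z_0|\le e_{k_0}$.
This is possible by \eqref{eq:hit} and because braking lasts $s_{k_0}$.
Then
\begin{equation}
|y_{k+1}|\le\max\{|y_k|-1/k,\,0\}+e_k. \label{eq:rec}
\end{equation}
Fix $k_*$ such that $e_k\le1/(2k)$ for $k\ge k_*$, and let $k'\isdef\max\{k_0,k_*\}$.
A stage $k\ge k'$ with $|y_k|>1/k$ reduces $|y_k|$ by at least $1/(2k)$.
Since $|y_{k'}|<R$, there is a first $k_1\ge k'$ with $|y_{k_1}|\le1/k_1$, and $k_1\le e^{2R}k'$.
By \eqref{eq:rec} and induction,
\[
|y_{k+1}|\le e_k\le1/(k+1),\qquad k\ge k_1.
\]
Every stage $k>k_1$ is therefore slow and, by \eqref{eq:tau} and \eqref{eq:dur}, lasts $\Oi$.
Hence
\begin{equation}
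T\le Ck'<\infty. \label{eq:crude}
\end{equation}

\emph{The input.}
In a stage $k>k_1$, we have $v(t_k)=0$ and $|\dot v|\le1/\lambda_k$.
Thus $v$, $z$, and $x-x_\rmd$ are $\Oi$ there.
So is $f_2(x)$, by Assumptions~\ref{as:g2} and~\ref{as:f2}.
The first pulse lasts at least $\sqrt{s_k}$, so $\dot\rho=\Oi$.
It follows from \eqref{eq:q} that $|q|\le C/\lambda_k\le C\mu$.
The ratio $q/\mu$ is also bounded on the finitely many earlier segments.
Proposition~\ref{prop:funnel}, with $t_*=T$ and limit $(x_{1\rmd},0,0)$, shows that $\kappa$ is bounded.
Since $\mu\to0$, it follows that $u(t)\to0$ as $t\uparrow T$, while $x(t)\to x_\rmd$.
For $u=0$, the point $x_\rmd$ is an equilibrium of a locally Lipschitz system.
With Proposition~\ref{prop:exist}, this proves $i)$ and $ii)$, and therefore $T\ge T^*$.

\emph{The settling time.}
We claim that
\begin{equation}
T\le T^*+O(k_0^{-\infty}) \label{eq:claim}
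\end{equation}
if $\epsilon\le1/(2\bar k)$ or $n=1$.
For $k_0<k_*$, this follows from \eqref{eq:crude}.
Let $k_0\ge k_*$.
Then stages $k_0,\dots,k_1$ are fast, and for these stages
\[
|y_k|\le|y_{k_0}|\le|z_0|+1/(2k_0).
\]
Summing \eqref{eq:dur} over all stages and using \eqref{eq:fast} for the fast ones gives
\begin{equation}
T\le\sum_{k=k_0}^{k_1}\ell(y_k,y_{k\rmd})+O(k_0^{-\infty}). \label{eq:sum}
\end{equation}
The braking trajectory shows that $\ell(y_{k_0},0)\le T^*+s_{k_0}$.

If $\epsilon\le1/(2\bar k)$, then $|z_0|\le\epsilon\le1/(2k_0)$.
Hence $k_1=k_0$, the sum in \eqref{eq:sum} equals $\ell(y_{k_0},0)$, and \eqref{eq:claim} follows.

If $n=1$, then every path from $y_k$ to $0$ passes through $y_{k\rmd}$.
Therefore
\begin{align*}
\ell(y_k,y_{k\rmd})&=\ell(y_k,0)-\ell(y_{k\rmd},0)\\
&\le\ell(y_k,0)-\ell(y_{k+1},0)+Ce_k^{1/r},
\end{align*}
where $k_*$ is taken large enough for \eqref{eq:holder} to apply.
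The sum in \eqref{eq:sum} telescopes, which again gives \eqref{eq:claim}.

Since $\epsilon\le C|x(0)-x_\rmd|$ on $\K$, \eqref{eq:k0} and \eqref{eq:claim} prove $iv)$, and they prove $iii)$ when $\epsilon\le1/(2\bar k)$.
In the remaining case $k_0=\bar k$, and \eqref{eq:crude} gives $T\le C\bar k\le C\bar k(2\bar k\epsilon)^N$.
\end{proof}

Near the set point, $T^*\ge c|x_1(0)-x_{1\rmd}|$.
For starts from rest, \eqref{eq:local} thus implies that $T/T^*\to1$, faster than every power of the initial error.

\begin{remark}
Any controller with this property must use velocities that are not small.
Indeed, if $x_2$ stayed in $\tfrac12\Ss_2$, then doubling the speed would give $T^*\le T/2$.
Near-minimum time therefore rules out Lyapunov stability of the velocity, and it rules out an input bound that is uniform near $x_\rmd$.
The next result covers the case where stability is preferred to speed.
\end{remark}

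\begin{corollary}
Under the hypotheses of Theorem~\ref{th:main}, let every stage be declared slow.
Then $i)$ and $ii)$ still hold, and $\sup_{t\ge0}|x(t)-x_\rmd|\to0$ as $x(0)\to x_\rmd$.
\end{corollary}
\begin{proof}
The proof of $i)$ and $ii)$ does not need fast stages.
As $\epsilon\to0$, we have $k_0\to\infty$ and, as above, $k_1=k_0$.
Hence $T\to0$ by \eqref{eq:tau} and \eqref{eq:dur}.
Finally, $|z|\le|z_0|+CT$ and $|x_2|\le|x_2(0)|+T+\rho_{k_0}$.
\end{proof}

\begin{remark}\label{rem:simple}
The series $\Pi$ is needed only when $g_2$ is a matrix that depends on $x_2$.
If $g_2$ depends on $x_1$ alone, then $\Gamma$ is constant in Proposition~\ref{prop:funnel}, and the terms with $|\alpha|=1$ suffice.
If $m=p=1$, then $\Gamma$ has constant sign, and $\Pi=w\cos\kappa$ suffices.
\end{remark}

\subsection{Sharpness Analysis}

Let $n=m=p=2$, $\Ss_1=\Ss_2=(-1,1)^2$, and $x_\rmd=0$.
Consider the plants
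\begin{equation}
\dot x_1=(1+\psi(x_1))x_2,\qquad\dot x_2=u, \label{eq:family}
\end{equation}
where $\psi\ge0$ is smooth.
They all satisfy Assumptions~\ref{as:g1}--\ref{as:f2}.
Call a controller \emph{admissible} if it computes $u$ deterministically from the past and present of $x$, and if for each plant \eqref{eq:family} and each $x(0)\in\Ss$ the closed-loop solution exists for all time, is unique on every interval $[0,t]$, and stays in $\Ss$.
In this subsection, $T\in[0,\infty]$ denotes the first time at which $x_1=0$.

\begin{theorem}\label{th:sharp}
The following statements hold.
\begin{enumerate}
\item[$i)$] For every sequence of admissible controllers, there are a plant \eqref{eq:family} and an initial state for which infinitely many of them have $T\ge T^*+1/80$.
\item[$ii)$] Let $\varphi\colon(0,1)\to(0,\infty)$ satisfy $\varphi(d)=O(d^N)$ as $d\to0$, for every $N$.
For every admissible controller, there are a plant \eqref{eq:family} and initial states at rest, tending to $0$, along which $(T-T^*)/\varphi(|x(0)|)\to\infty$.
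\end{enumerate}
\end{theorem}
\begin{proof}
For $0<d\le1/2$, start at rest from $x_1=(-d,0)$.
Let $Q_d^\pm$ be the closed squares of half-width $d/20$ centered at $(-d/2,\pm2d/5)$.
When $\psi=0$, each coordinate of $x_1$ moves at speed at most $1$.
Reaching one square then takes at least $9d/20$, and passing to the other takes at least $14d/20$.
The closed-loop trajectory for $\psi=0$ therefore misses one of the squares during $[0,d]$.
Call that square $Q_d$, and its center $o_d$.

Fix a smooth $\chi\ge0$ that is supported in $|\cdot|_\infty\le1/20$ and equals $1$ on $|\cdot|_\infty\le1/40$.
Let $\chi_d(x_1)\isdef\chi((x_1-o_d)/d)$.
Suppose that $\psi\ge h\chi_d$, where $0<h\le1$.
The velocities $(1,\pm4/5)$ trace the broken line from $(-d,0)$ through $o_d$ to $0$.
The horizontal speed is at least $1$ throughout, and at least $1+h$ over a horizontal length $d/20$.
Thus
\begin{equation}
T^*\le d-\frac d{20}\,\frac h{1+h}\le d-\frac{hd}{40}. \label{eq:lane}
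\end{equation}

For $i)$, take $d=1/2$.
The same square is missed by infinitely many of the controllers.
Put $\psi=\chi_d$ for that square.
By uniqueness, the trajectories of those controllers on $[0,d]$ are unchanged, so $T\ge d$.
Now apply \eqref{eq:lane} with $h=1$.

For $ii)$, choose $d_1\le1/2$ such that $\varphi\le1$ on $(0,d_1]$.
Define
\[
h_i\isdef\sqrt{\varphi(d_i)},\quad d_{i+1}\isdef\frac{h_id_i}{80},\quad\psi\isdef\sum_ih_i\chi_{d_i}.
\]
The function $\psi$ is smooth, since $\sum_ih_id_i^{-j}<\infty$ for every $j$.
During $[0,d_i-d_{i+1}]$, the trajectory for $\psi=0$ from $(-d_i,0)$ avoids $Q_{d_i}$ and satisfies $d_{i+1}\le|x_1|_\infty\le2d_i$.
It avoids every other $Q_{d_l}$ as well, because $9d_l/20\le|x_1|_\infty\le11d_l/20$ on that square.
On this interval it is thus also the trajectory of the constructed plant, so $T\ge d_i-d_{i+1}$.
By \eqref{eq:lane},
\[
\frac{T-T^*}{\varphi(d_i)}\ge\frac{d_i}{80\sqrt{\varphi(d_i)}}\to\infty. \qedhere
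\]
\end{proof}

\begin{remark}
By $i)$, the bound \eqref{eq:global} cannot be extended to $n=2$.
By $ii)$, the bounds \eqref{eq:local} cannot be replaced by any single bound that decays faster than all powers, even with a plant-dependent constant.
These losses are caused by the missing model.
If $\psi$ is known, the plant \eqref{eq:family} can follow the broken line with arbitrarily little extra time, because the input is unconstrained.
\end{remark}

\section{Examples}
\label{sec:examples}

Both examples are treated analytically.

\emph{DC motor.}
Let $\dot x_1=x_2$ and $\dot x_2=\Theta_1x_2+\Theta_2u$, with the data used in \cite{PG}:
\[
\Ss=(-2,2)\times(-1,1),\quad x(0)=(0,0.9),\quad x_{1\rmd}=-1.9.
\]
Here $T^*=1.9$.
By Remark~\ref{rem:simple}, the control law can be taken as $u=-\mu\kappa w\cos\kappa$.
For every $\Theta_1$ and every $\Theta_2\ne0$ of either sign, Theorem~\ref{th:main} shows that the motor stays in $\Ss$ and comes to rest at $x_{1\rmd}$ by time $1.9+O(\bar k^{-\infty})$.

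The convergence statement of \cite{PG} was not used above, and it needs a further hypothesis.
In the notation of that paper, take this motor with $\Theta_1=-1$, $\Theta_2=1$, the $\tanh$ lifting, and unit bounds and gains.
Every point with $z_2=\hat p_2=0$ is then a closed-loop equilibrium, where $\hat p_2$ is the estimate of $1/\Theta_2$.
The linearization in $(z_2,\hat p_2)$ at such a point is
\[
\begin{bmatrix}-1&-\varsigma\\ \varsigma&0\end{bmatrix},\qquad\varsigma=(z_1-z_{1\rmd})\cosh^2z_1 .
\]
This matrix is Hurwitz when $z_1\ne z_{1\rmd}$.
Near such a point, $(z_2,\hat p_2)$ decays exponentially, while the other states change at rate $O(|z_2|)$.
An open set of initial conditions, including some with $\hat p_2(0)>0$, therefore leads to a wrong angle.

\emph{Nonholonomic integrator.}
Let $x_1=(\xi_1,\xi_2,\xi_3)$ range over a box centered at $x_{1\rmd}=0$, let $\Ss_2$ be the open unit disk, and let
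\[
(\dot\xi_1,\dot\xi_2)=x_2,\qquad\dot\xi_3=\tfrac12\Theta(\xi_1\dot\xi_2-\xi_2\dot\xi_1),
\]
where $\Theta\ne0$.
The dynamics \eqref{eq:x2} are arbitrary, subject to Assumptions~\ref{as:g2} and~\ref{as:f2}.
Start at rest from $(0,0,d)$, with $d>0$ small.
To reach the origin, $(\xi_1,\xi_2)$ must describe a loop whose signed area has magnitude $d/|\Theta|$.
The isoperimetric inequality gives $T^*=2\sqrt{\pi d/|\Theta|}$, and Theorem~\ref{th:main} yields
\[
T=2\sqrt{\pi d/|\Theta|}+O(d^N)\quad\text{for every }N.
\]
The controller is told neither $\Theta$ nor the form of the kinematics.

\section{Conclusions}
\label{sec:conclusions}

Constraint lifting was combined with short identification experiments to regulate, safely and in finite time, every plant that satisfies Assumptions~\ref{as:g1}--\ref{as:f2}.
The time lost to the missing model is smaller than every power of the initial error.
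For scalar positions, it can be made arbitrarily small on compact sets of initial states.
Neither statement can be improved by a deterministic controller for planar positions.

These results concern what is achievable with ideal information.
The controller needs exact measurements and a large peak input, and its stages accumulate at $T$.
Unlike the law of \cite{PG}, it solves an optimization problem online, and the time needed for that computation has been ignored.
The loss under measurement noise or input limits remains open.

\appendices
\section{Commutator Motions}
\label{ap:comm}

This appendix constructs the functions $\sigma_l$ of Proposition~\ref{prop:steer}.
With $[X,Z]\isdef DZ\,X-DX\,Z$, define $Y_{[i]}\isdef Y_i$ and $Y_{[iJ]}\isdef[Y_i,Y_{[J]}]$ for words $J$.
Define $G_{[I]}$ in the same way.
By Assumption~\ref{as:g1}, the Jacobi identity, and compactness, there is $r$ such that the $G_{[I]}$ with $|I|\le r$ span $\R^n$ on the closed ball of radius $\max_\K R$.
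The product rule and induction show that $Y_{[I]}-b^{|I|}G_{[I]}$ is a combination of shorter $G_{[J]}$ with bounded coefficients.
On $|y|\le R-\nu$, the function $b$ is bounded below, so these triangular relations can be inverted with bounded coefficients.
Hence every $h\in\R^n$ can be written as
\[
h=\sum_{|I|\le r}h_IY_{[I]}(y),\qquad|h_I|\le C|h|,
\]
with $h_I$ linear in $h$.

Let $\Phi_i^s\isdef e^{sY_i}$ and
\[
\Phi_{iJ}^s\isdef(\Phi_J^s)^{-1}\circ e^{-sY_i}\circ\Phi_J^s\circ e^{sY_i}.
\]
We claim that
\begin{equation}
(\Phi_I^s)^{\pm1}(y)=y\pm s^{|I|}Y_{[I]}(y)+O(s^{|I|+1}). \label{eq:comm}
\end{equation}
The formula with the lower sign follows from the one with the upper sign, which is clear for $|I|=1$.
Assume both for a word $J$ of length $j$, and let
\begin{align*}
X_s(y)&\isdef(De^{sY_i}(y))^{-1}Y_{[J]}(e^{sY_i}(y))\\
&=Y_{[J]}(y)+sY_{[iJ]}(y)+O(s^2).
\end{align*}
Taylor expansion in $\sigma$ gives
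\begin{multline*}
(\Phi_J^\sigma)^{-1}\circ e^{-sY_i}\circ\Phi_J^\sigma\circ e^{sY_i}(y)\\
=y+\sigma^j\big(X_s(y)-Y_{[J]}(y)\big)+\sigma^{j+1}H(s,\sigma,y),
\end{multline*}
with $H$ smooth.
At $s=0$ the left side equals $y$, so $H=O(s)$.
Setting $\sigma=s$ proves \eqref{eq:comm}.
The remainders are uniform over $\K$, because $Y$ depends smoothly on the parameter $|z_0|$.

For each $|I|\le r$ in turn, apply $\Phi_I^s$ with $s=\max\{h_I,0\}^{1/|I|}$, and then $(\Phi_I^s)^{-1}$ with $s=\max\{-h_I,0\}^{1/|I|}$.
This is a fixed sequence of flows whose times are continuous in $h$ and at most $C|h|^{1/r}$ in magnitude.
By \eqref{eq:comm}, each of these maps is applied at a point within $C|h|$ of $y$, and the final point is $y+h+O(|h|^{1+1/r})$.
The error is at most $|h|/2$ when $|h|\le c$.

\section{Smoothing of a Measurable Control}
\label{ap:smooth}

This appendix supplies the command used in case (b) of the proof of Proposition~\ref{prop:stage}.
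Write $s=s_k$.
Let $\tilde v\colon[0,\tau]\to\overline{\Ss}_2$ be measurable, with $\tau+s\le1$, and extend it by zero.
Define
\[
v^0(t)\isdef\frac{1-s}{s}\int_{t-s}^t\tilde v,\qquad t\in[0,\tau+s].
\]
This function vanishes at both ends, takes values in $(1-s)\overline{\Ss}_2$, and has Lipschitz constant at most $\operatorname{diam}\Ss_2/s$.
It therefore belongs to $\V_k$ in a fast stage.

With $V(t)\isdef\int_0^t\tilde v$, we have $\int_0^tv^0=\frac{1-s}s\int_{t-s}^tV$.
Since $V$ is bounded and Lipschitz, $\Delta(t)\isdef\int_0^t(v^0-\tilde v)$ satisfies $|\Delta|\le Cs$.
Let $z^0$ and $\tilde z$ be the ideal trajectories from $y_k$ for the two controls.
Integration by parts gives
\begin{multline*}
z^0(t)-\tilde z(t)=\int_0^t\big(Y(z^0)-Y(\tilde z)\big)v^0\\
+Y(\tilde z(t))\Delta(t)-\int_0^t\big(\tfrac{\rmd}{\rmd t}Y(\tilde z)\big)\Delta .
\end{multline*}
The last two terms are at most $Cs$ in norm.
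Gronwall's inequality then yields $|z^0-\tilde z|\le Cs$ on $[0,\tau+s]$.

\end{document}
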